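\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathrm{E}}

\begin{document}
\title{Approximating Extreme-Value Copulas by\\ Dynamic Normal Copulas with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~Maxima of independent observations from a normal copula with a time-varying correlation lead to max-mixtures of H\"usler--Reiss laws. We determine how much more can be obtained when the observations are also serially dependent. Consider $n$ jointly normal $d$-dimensional vectors with standard margins, independent at lags $k$ and beyond, whose covariances may otherwise be chosen freely. For all $d\ge2$ and $1\le k\le n$, the copula of their maxima can be brought within uniform distance $O(\log d/\log(dk))$ of any extreme-value copula. A lower bound for an explicit copula shows that this order cannot be improved. Hence, in fixed dimension, every extreme-value copula is a limit as soon as $k\to\infty$, but the worst-case error is logarithmic even for unrestricted covariances. Time variation is needed: stationary bivariate arrays with $k=o(n)$ miss some of the limits of the independent dynamic model.
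\end{quote}

\section{Introduction}

Let $\xi=(\xi_{ij})$, $1\le i\le n$, $1\le j\le d$, be jointly normal random variables, each with the standard normal distribution function $\Phi$. The row index $i$ is time, and the covariance matrix may be singular. We say that $\xi$ has \emph{range} $k$ if rows $i$ and $i'$ are independent whenever $|i-i'|\ge k$, and we write $\mathcal A(n,d,k)$ for the set of such arrays. Thus $k=1$ means independent observations, and $k=n$ is no restriction. Put $M_j=\max_i\xi_{ij}$ and let $C_\xi$ be the copula of $(M_1,\dots,M_d)$. For any continuous margins $F_j$, this is also the copula of the maxima of the observations $F_j^-(\Phi(\xi_{ij}))$.

H\"usler and Reiss (1989) obtained dependent limits for $k=1$ from a common correlation that tends to one with $n$. Liao, Peng, Peng and Zheng (2015) studied the dynamic model in which $d=2$, $k=1$ and row $i$ has correlation $1-m(i/n)/\log n$. For continuous positive $m$, their Theorem 1 says that $C_\xi(e^{-a},e^{-b})\to\exp(-\ell_m(a,b))$, where
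\begin{equation}\label{lm}
\ell_m(a,b)=\int_0^1\left\{a\Phi\Big(\sqrt{m(s)}+\frac{\log(a/b)}{2\sqrt{m(s)}}\Big)+b\Phi\Big(\sqrt{m(s)}+\frac{\log(b/a)}{2\sqrt{m(s)}}\Big)\right\}ds .
\end{equation}
So time variation turns a one-parameter family of limits into an infinite-dimensional one. We ask how far this can go while the margins stay constant in time and the joint copula of the sample stays normal.

For independent pairs it goes little further. Engelke, Kabluchko and Schlather (2015, Theorem 2.5) showed that, under the classical normalization, the limits are exactly the max-mixtures of H\"usler--Reiss laws. They obtained other limits by varying the variances, but then the margins are no longer constant. Serial dependence has been studied for stationary arrays. Hsing, H\"usler and Reiss (1996) treated $d=1$, and Hashorva, Peng and Weng (2015) treated general $d$, when the lagged correlations tend to one at the rate $1/\log n$. These papers compute the limit for a given correlation structure. We know of no earlier result on whether normal arrays with standard margins can produce all extreme-value copulas, or on the range that this requires.

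In this paper we answer both questions. Write $\|\cdot\|$ for the supremum norm on $[0,1]^d$. We prove that
\begin{equation}\label{main}
c\,\frac{\log d}{\log(dk)}\le\sup_C\ \inf_{\xi\in\mathcal A(n,d,k)}\|C_\xi-C\|\le K\,\frac{\log d}{\log(dk)}
\qquad(d\ge2,\ 1\le k\le n),
\end{equation}
where $C$ runs over all $d$-dimensional extreme-value copulas and $c,K>0$ are absolute constants. We also find a log-concavity property of all limits of stationary bivariate arrays of range $o(n)$. It shows that serial dependence of this range cannot replace time variation.

The upper bound uses the maximum of many independent normal variables in place of a constant shift. De, Nadimpalli, O'Donnell and Servedio (2024) used this device to center Gaussian suprema. The lower bound rests on an anti-concentration inequality for normal maxima conditioned on another maximum (Lemma \ref{anti}). Its starting point is the representation of the density of a maximum used by Chernozhukov, Chetverikov and Kato (2015). Related inequalities are due to Vijaykumar (2026) for a single maximum, and to Belloni, Fang and Shen (2024) for a difference of two maxima. The main bound of the latter paper contains the factor $1/(1-\bar\rho)$, where $\bar\rho$ is the largest cross-correlation. Here $\bar\rho$ can be arbitrarily close to one, so we need a bound free of it.

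Section 2 states the results, Section 3 discusses two bivariate examples, and Section 4 contains the proofs.

\section{Methodology}

Recall that $C$ is an extreme-value copula if and only if
\begin{equation}\label{ev}
C(e^{-a_1},\dots,e^{-a_d})=e^{-\ell(a)},\qquad \ell(a)=\E\max_{1\le j\le d}a_jW_j,\qquad a\in[0,\infty)^d,
\end{equation}
for a nonnegative random vector $W$ with $\E W_j=1$ and $\sum_jW_j=d$; see Chapter 5 of Resnick (1987). The function $\ell$ is monotone, homogeneous and subadditive, and $\max_ja_j\le\ell(a)\le\sum_ja_j$.

\subsection{Approximation of extreme-value copulas}

\begin{theorem}\label{th1}
There is an absolute constant $K$ with the following property. For all $d\ge2$, $1\le k\le n$ and every copula $C$ of the form \eqref{ev}, some $\xi\in\mathcal A(n,d,k)$ satisfies
\[
\|C_\xi-C\|\le K\frac{\log d}{\log(dk)} .
\]
Furthermore, if $d$ and $C$ are fixed and $n\ge k_n\to\infty$, there are arrays in $\mathcal A(n,d,k_n)$ and constants $\sigma_n>0$, $\tau_n$ such that, for all $x\in\mathbb R^d$,
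\[
\lim_{n\to\infty}\P(\sigma_nM_j-\tau_n\le x_j,\ 1\le j\le d)=\exp\big(-\ell(e^{-x_1},\dots,e^{-x_d})\big).
\]
\end{theorem}

\begin{remark}
The range $k_n$ may grow arbitrarily slowly. The constants $\sigma_n,\tau_n$ come from the construction and need not be the classical ones for independent normal variables.
\end{remark}

\subsection{Lower bound}

Given $d\ge2$, let $D$ be the largest integer with $D(D-1)\le d$. Divide the first $D(D-1)$ coordinates into $D-1$ groups of size $D$. Let $\Gamma_1,\dots,\Gamma_d$ be independent standard Gumbel variables. For $j$ in a group $\mathcal G$, put
\begin{equation}\label{target}
S_j^*=\max\Big\{\Gamma_j+\log(D+1),\ \max_{i\in\mathcal G}\Gamma_i\Big\}-\log(2D),
\end{equation}
and for the remaining $j$ put $S_j^*=\Gamma_j$. This vector is max-stable with standard Gumbel margins. Let $C_d^*$ be its copula.

\begin{theorem}\label{th2}
There is an absolute constant $c>0$ such that, for all $d\ge2$, $1\le k\le n$ and $\xi\in\mathcal A(n,d,k)$,
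\[
\|C_\xi-C_d^*\|\ge c\,\frac{\log d}{\log(dk)} .
\]
\end{theorem}

\begin{remark}
Theorems \ref{th1} and \ref{th2} give \eqref{main}. For $\epsilon$ below an absolute constant, the range needed to approximate all $d$-dimensional extreme-value copulas within $\epsilon$ is therefore $d^{\Theta(1/\epsilon)}$. Taking $n$ much larger than $k$ does not change this order.
\end{remark}

\begin{remark}
Theorem \ref{th2} does not assume that the maxima are close to Gumbel, or that they share a normalization. With $k=n$ it gives the bound $c\log d/\log(dn)$ for every covariance matrix with unit diagonal.
\end{remark}

\subsection{Stationary arrays}

\begin{theorem}\label{th3}
For each $n$, let $\xi^{(n)}$ consist of the first $n$ rows of a stationary bivariate normal sequence with standard margins and range $k_n=o(n)$. If $C$ is a subsequential limit of $C_{\xi^{(n)}}$, then for every $u\in(0,1)$,
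\begin{equation}\label{lc}
t\mapsto 1-e^{-t}-C(u,1-e^{-t})\quad\text{is log-concave on }(0,\infty).
\end{equation}
Consequently, there are absolute constants $c,\beta_0>0$ such that $\liminf_n\|C_{\xi^{(n)}}-C'\|\ge c$ if
\begin{itemize}
\item[i)] $C'=C_2^*$; or
\item[ii)] $C'$ is the copula given by \eqref{lm} with $m(s)=e^{\beta(s-1/2)}$ and $\beta\ge\beta_0$.
\end{itemize}
\end{theorem}

\section{Examples}

First we consider the extreme-value copula $C(u,v)=\min(u,\sqrt u\,v)$. When $d=2$ and $k=1$, every $C_\xi$ is symmetric, so the independent dynamic model stays a fixed distance from $C$. Range two gives $C$ exactly. Take $n$ even and independent standard normal variables $g_i$, and put $\xi_{i1}=g_i$ and $\xi_{2l-1,2}=\xi_{2l,2}=g_{2l}$. Then
\[
\P(M_1\le x,M_2\le y)=\Phi(x)^{n/2}\,\Phi(\min(x,y))^{n/2},
\]
so $C_\xi=C$. Thus some targets are much easier than the worst case.

Next we consider
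\[
C_2^*(u,v)=\min\{u,\ v,\ (uv)^{3/4}\}.
\]
This copula is symmetric and its spectral measure has only two atoms. Yet its distance from $\{C_\xi:\xi\in\mathcal A(n,2,k)\}$ has order $1/\log(2k)$ for all $n\ge k$. The proof of Theorem \ref{th2} is guided by the following comparison. The first copula has one singular curve, which is realized by the event $M_1=M_2$. The copula $C_2^*$ has two, $v=u^3$ and $v=u^{1/3}$. At most one of them can correspond to $M_1=M_2$, and away from this diagonal normal maxima cannot concentrate sharply.

\section{Proofs}

Below, $K$ and $c$ are positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We write $\phi=\Phi'$ and $\bar\Phi=1-\Phi$, and we often use that $\bar\Phi(x)e^{x^2/2}$ is decreasing.

Every copula satisfies $|C(u)-C(v)|\le\sum_j|u_j-v_j|$. Hence, if two random vectors $M,M'$ have continuous margins and copulas $C,C'$, then
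\begin{equation}\label{couple}
\|C-C'\|\le2\sum_j\P(M_j\ne M_j').
\end{equation}
In Theorems \ref{th2} and \ref{th3} we may assume that the covariance matrix is nonsingular. Indeed, let $\xi'$ be independent standard normal white noise. Then $\sqrt{1-\epsilon}\,\xi+\sqrt\epsilon\,\xi'$ has the same range as $\xi$ and is stationary if $\xi$ is. The copula of its maxima tends uniformly to $C_\xi$ as $\epsilon\to0$.

\begin{proof}[Proof of Theorem \ref{th1}]
We may assume that $k\ge2$ and that $\delta=\log d/\log k$ is below a small absolute constant, since otherwise the bound is trivial. Then $k$ is large, $d=k^\delta$ and $1/\log k\le2\delta$.

\emph{Step 1. Shifts at constant variance.}
Put $q=\lfloor k^{1/8}\rfloor$ and define $\mu$ by $q\bar\Phi(\mu)=1$, so that $\frac19\log k\le\mu^2\le\frac14\log k$. Let $G_1,G_2$ be independent, each the maximum of $q$ independent standard normal variables, and put $\Delta_l=\mu(G_l-\mu)$. Then $\P(\Delta_l>t)\le e^{-t}$ for $t\ge0$, and $\P(\Delta_l<-t)\le\exp(-e^{t/2})\le e^{-t}$ for $0\le t\le\mu^2$. For $t=\mu^2+\mu v$ with $v>0$, we have $\P(\Delta_l<-t)\le2^{-q}e^{-v^2/2}\le e^{-t}$. Hence $Q=(|\Delta_1|+|\Delta_2|)/10$ satisfies $\E e^{5Q}\le K$.

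On $[0,\pi/6]$, the function $b(\alpha)=\mu^2(\cos\alpha+\sin\alpha)/10$ has derivative and total increase both at least $\mu^2/30$. Let $b_0$ be the midpoint of its range. For $|x|\le\mu^2/60$, define $\alpha(x)$ by $b(\alpha(x))=b_0+x$, and put
\[
H(x)=\frac\mu{10}\big(G_1\cos\alpha(x)+G_2\sin\alpha(x)\big)-b_0 .
\]
Then
\begin{equation}\label{shift}
H(x)=x+\varepsilon(x),\qquad|\varepsilon(x)|\le Q,\qquad|\varepsilon(x)-\varepsilon(0)|\le30Q|x|/\mu^2 .
\end{equation}

\emph{Step 2. A common term with a nearly exponential tail.}
Put $R=\lfloor n/q^4\rfloor\ge k^{1/3}$ and $J=\mu^2/100$. By \eqref{shift}, $\Theta(x)=\E e^{H(x)}\asymp e^x$, and the continuous function $\E(H(x)e^{H(x)})/\Theta(x)$ equals $x+O(1)$. For $|u|\le J$, let $x(u)$ be the least point at which this function equals $u$. Then $x(u)$ is increasing and $x(u)=u+O(1)$.

Let $U$ have a density proportional to $1/\Theta(x(u))$ on $[-J,J]$, and let $g$ be standard normal, with $U,g,H$ independent. For $\kappa>0$ put
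\[
Z=\kappa g+H(x(U))-\kappa^2 .
\]
We claim that, for some $\kappa$ with $\kappa^2\ge\log R$,
\begin{equation}\label{carrier}
R\,\P(Z>t)=e^{-t}\Big(1+O\Big(\frac{1+|t|}{\log k}\Big)\Big)\qquad\text{for all }t\in\mathbb R .
\end{equation}

To see this, change the measure by the density $e^Z/\E e^Z$. Under the new measure, $Z=\kappa g'+U+Z'$, where $g'=g-\kappa$ is standard normal and independent of $(U,Z')$, and $U$ is uniform on $[-J,J]$. Given $U$, the variable $Z'=H(x(U))-U$ has mean zero, and $e^{|Z'|}$ has mean at most $K$. Let $\tilde\psi$, $\psi$ and $\phi_\kappa$ be the densities of $Z$, $\kappa g'+U$ and $\kappa g'$ under the new measure. We have
\[
\psi(0)=\frac{2\Phi(J/\kappa)-1}{2J}\asymp\min(J^{-1},\kappa^{-1}).
\]
In Taylor's formula the linear term in $Z'$ has mean zero, and the integral remainder gives
\[
|\tilde\psi(t)-\psi(t)|\le K\int_{\mathbb R}e^{-|v|}\frac1{2J}\int_{-J}^J|\phi_\kappa''(t-u-v)|\,du\,dv\le K\kappa^{-2}\psi(0).
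\]
The density $\psi$ is even and log-concave, and $\psi(J)=(\Phi(2J/\kappa)-\frac12)/(2J)\ge\psi(0)/2$. Therefore $1-|t|/J\le\psi(t)/\psi(0)\le1$ for all $t$.

The quantity $R\psi(0)\E e^Z=R\psi(0)e^{-\kappa^2/2}\E\Theta(x(U))$ is continuous in $\kappa$ and tends to zero as $\kappa\to\infty$. It exceeds one at $\kappa^2=\log R$, because $\E\Theta(x(U))\ge ce^{-J}\ge ck^{-1/400}$. Choose $\kappa^2\ge\log R$ so that it equals one. Then $R$ times the original density of $Z$ is
\[
e^{-t}\tilde\psi(t)/\psi(0)=e^{-t}\big(1+O((1+|t|)/\log k)\big).
\]
Integration gives \eqref{carrier}.

\emph{Step 3. The spectral vector.}
Let $W$ be as in \eqref{ev}, and let $(H^*,\varepsilon^*,Q^*)$ be a copy of $(H,\varepsilon,Q)$. Take them independent of each other and of the variables in Step 2. For $a\in[0,\infty)^d\setminus\{0\}$ put
\[
V_j=H^*(\log(W_j\vee\delta)),\qquad\theta=\E e^{\varepsilon^*(0)}\asymp1,\qquad Y=\theta^{-1}\max_ja_je^{V_j}.
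\]
This is possible since $|\log(W_j\vee\delta)|\le\mu^2/60$. As $w|\log w|\le K(1+w)\log d$ on $(0,d]$, \eqref{shift} yields
\[
|e^{V_j}-W_je^{\varepsilon^*(0)}|\le K\delta(1+W_j)e^{2Q^*}.
\]
Hence $\E Y=\ell(a)(1+O(\delta))$. Also
\[
Y\le Ke^{Q^*}\max_ja_j(1+W_j)\le Kd\,e^{Q^*}\ell(a),
\]
so $Y|\log(Y/\ell(a))|\le\ell(a)+Y(K\log d+Q^*)$ and $\E(YQ^*)\le K\ell(a)$. It follows that
\[
\E(Y|\log Y|)\le K\ell(a)\big(\log d+|\log\ell(a)|\big).
\]
With $\log(\theta/0)=\infty$, define
\[
p(a;U,W)=\P\big(Z+V_j>\log(\theta/a_j)\text{ for some }j\mid U,W\big)=\P(Z>-\log Y\mid U,W).
\]
Since $Z$ and $Y$ are independent, \eqref{carrier} gives
\begin{equation}\label{mean}
R\,\E p(a;U,W)=\ell(a)\big(1+O(\omega(a))\big),\qquad\omega(a)=\delta+\frac{|\log\ell(a)|}{\log k}.
\end{equation}

\emph{Step 4. Choice of the array.}
Let $\mathcal D=(\{0\}\cup[\delta/d,1/\delta])^d\setminus\{0\}$. On $\mathcal D$, the quantity $\omega(a)\le2\delta+2\delta\log(1/\delta)$ is small, so the left side of \eqref{mean} is at least $\delta/(2d)$. By Markov's inequality,
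\[
p(a;U,W)\le\E(e^ZY\mid U,W)\le Ke^{J-\kappa^2/2}d/\delta\le k^{-1/8},\qquad a\in\mathcal D .
\]
Draw independent copies $(U_r,W_r)$, $1\le r\le R$, of $(U,W)$. Fix $a\in\mathcal D$. By Chernoff's bound, the relative deviation of $\sum_rp(a;U_r,W_r)$ from its mean exceeds $\delta$ with probability at most $2\exp(-\delta^3k^{1/8}/(6d))$.

Apply this to all $a\in\mathcal D$ whose nonzero coordinates lie on a geometric grid from $\delta/d$ to $1/\delta$ with ratio at most $1+\delta$. The grid can be chosen so that there are at most $k^d=\exp(k^\delta\log k)$ such points. So some realization has relative deviation at most $\delta$ at all of them. Fix this realization. By \eqref{mean}, monotonicity in $a$ and the bound $p\le k^{-1/8}\le\delta$,
\begin{equation}\label{fixed}
-\log\prod_{r=1}^R\big(1-p(a;U_r,W_r)\big)=\ell(a)\big(1+O(\omega(a))\big),\qquad a\in\mathcal D .
\end{equation}

The array consists of $R$ independent consecutive blocks. The rows of block $r$ are indexed by $(i_1,\dots,i_4)\in\{1,\dots,q\}^4$, and the entry in column $j$ is
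\[
\frac1\sigma\Big\{\kappa g+\frac\mu{10}\big(\eta^1_{i_1}\cos\alpha_0+\eta^2_{i_2}\sin\alpha_0+\eta^3_{i_3}\cos\alpha_j+\eta^4_{i_4}\sin\alpha_j\big)\Big\},\qquad\sigma^2=\kappa^2+\frac{\mu^2}{50}.
\]
Here $g$ and the $\eta$'s are independent standard normal variables, drawn afresh for each block. The angles $\alpha_0=\alpha(x(U_r))$ and $\alpha_j=\alpha(\log(W_{rj}\vee\delta))$ are now nonrandom. Repeat the last row until there are $n$ rows. The entries are jointly normal and standard, and each block has fewer than $2q^4\le k$ rows. Thus $\xi\in\mathcal A(n,d,k)$.

The column maxima of block $r$ have the joint law of $(Z+V_j+\kappa^2+2b_0)/\sigma$ given $(U,W)=(U_r,W_r)$. With $\tau=\kappa^2+2b_0+\log\theta$, \eqref{fixed} becomes
\begin{equation}\label{joint}
-\log\P(\sigma M_j-\tau\le-\log a_j,\ 1\le j\le d)=\ell(a)\big(1+O(\omega(a))\big),\qquad a\in\mathcal D .
\end{equation}
This proves the second assertion of the theorem.

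\emph{Step 5. The copula.}
Let $a\in[\delta/d,1/\delta]^d$ and $\tilde a_j=-\log\P(\sigma M_j-\tau\le-\log a_j)$. Applying \eqref{joint} with one nonzero coordinate gives
\[
|\tilde a_j-a_j|\le Ka_j\big(\delta+|\log a_j|/\log k\big)\le a_j/2 .
\]
By separating the cases $a_j\ge d^{-2}$ and $a_j<d^{-2}$, we get $a_j|\log a_j|\le a_j(2\log d+\ell(a))+1/d$. Subadditivity of $\ell$ now gives $|\ell(\tilde a)-\ell(a)|\le K\delta(1+\ell(a))^2$.

The left side of \eqref{joint} is $-\log C_\xi(e^{-\tilde a})$, and it too differs from $\ell(a)$ by at most $K\delta(1+\ell(a))^2$. Both it and $\ell(\tilde a)$ are at least $\ell(a)/2$. Therefore
\[
|C_\xi(e^{-\tilde a})-C(e^{-\tilde a})|\le K\delta(1+\ell(a))^2e^{-\ell(a)/2}\le K\delta .
\]
By continuity, $\tilde a$ takes every value in $[2\delta/d,1/(2\delta)]^d$. If a coordinate exceeds $1/(2\delta)$, both copulas are at most $2\delta$. Raising all coordinates below $2\delta/d$ to that value changes each copula by at most $2\delta$. Hence $\|C_\xi-C\|\le K\delta$, and $\delta\le2\log d/\log(dk)$.
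\end{proof}

The proof of Theorem \ref{th2} needs two lemmas. In both, $A$ and $B$ are disjoint nonempty finite sets, and $(\xi_t)_{t\in A\cup B}$ is a nonsingular normal vector with standard margins and correlations $\rho_{bt}$. Let $M=\max_{b\in B}\xi_b$ have distribution function $F$ and density $f$. Put
\[
z=\Phi^{-1}\circ F,\qquad w=f/\phi,\qquad\pi(x,y)=\P(\xi_t\le y_t,\ t\in A\mid M=x).
\]
For $b\in B$, the variables $\eta_t^b=\xi_t-\rho_{bt}\xi_b$, $t\ne b$, are independent of $\xi_b$. Splitting according to the index that attains $M$, we obtain
\begin{equation}\label{rep}
w(x)\pi(x,y)=\sum_{b\in B}\P\big(\eta^b_t\le(1-\rho_{bt})x,\ t\in B\setminus\{b\};\ \ \eta^b_t\le y_t-\rho_{bt}x,\ t\in A\big).
\end{equation}
We always use this smooth version of $\pi$. Let $\gamma$ denote standard Gaussian measure. Ehrhard (1983) proved that, for convex sets $S_0,S_1$ and $0<t<1$,
\[
\Phi^{-1}\big(\gamma((1-t)S_0+tS_1)\big)\ge(1-t)\Phi^{-1}(\gamma(S_0))+t\,\Phi^{-1}(\gamma(S_1)).
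\]

\begin{lemma}\label{basic}
The function $z$ is concave, $z(x)\le x$ and $z'\ge1$. If $F(x)\ge1/2$, then
\begin{itemize}
\item[i)] $x^2-z(x)^2\le2\log|B|$ and $w(x)\ge1$;
\item[ii)] $w(\lambda x)\le\lambda^{2\log|B|}w(x)$ for $\lambda\ge1$;
\item[iii)] $\pi(x',y+x'-x)\ge\pi(x,y)-(x'^2-x^2)/2$ for $x'\ge x$, where $x'-x$ is added to each coordinate of $y$.
\end{itemize}
\end{lemma}

\begin{proof}
Concavity follows from Ehrhard's inequality, and $z\le x$ from $F\le\Phi$. Moreover,
\[
\bar\Phi(z)\le|B|\bar\Phi(x)\le|B|\bar\Phi(z)e^{(z^2-x^2)/2},
\]
so $x^2-z^2\le2\log|B|$. Thus $z(x)/x\to1$ as $x\to\infty$, and concavity gives $z'\ge1$.

Now suppose $z(x)\ge0$. The identity $w=z'e^{(x^2-z^2)/2}$ gives i). In this identity $z'$ is nonincreasing, and for $x>0$ the exponent has derivative $x-zz'\le x-z\le2\log|B|/x$. This gives ii).

Finally, $f=z'\phi(z)$ is nonincreasing on $[x,\infty)$, so $w(x)/w(x')\ge e^{-(x'^2-x^2)/2}$. The right side of \eqref{rep} does not decrease when the same positive number is added to $x$ and to all $y_t$. This gives iii).
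\end{proof}

\begin{lemma}\label{anti}
Suppose that $|A|+|B|\le N$, $F(x)\ge1/2$ and $y_t\ge x$ for all $t\in A$. Then, for $\theta\ge0$,
\[
\pi\big(x,y+\theta(y-x)\big)-\pi(x,y)\le19\,\theta\log N .
\]
\end{lemma}

\begin{proof}
We first show that, for a closed convex set $S$ and $\lambda\ge1$,
\begin{equation}\label{dil}
\gamma(\lambda S)\ge\gamma(S)^{\lambda^2}.
\end{equation}
This is an elementary relative of the dilation inequality of Sudakov and Tsirel'son (1978). Assume $\gamma(S)>0$, and let $v\in S$ be the mean of $\gamma$ conditioned on $S$. Jensen's inequality gives $\gamma(S)e^{|v|^2}\le\int e^{\langle v,g\rangle}d\gamma(g)=e^{|v|^2/2}$, so $\gamma(S)\le e^{-|v|^2/2}$. By convexity, $\lambda S\supset S+(\lambda-1)v$. A change of variables and Jensen's inequality then give $\gamma(\lambda S)\ge\gamma(S)e^{-(\lambda^2-1)|v|^2/2}$, which proves \eqref{dil}.

Put $L=\log N$ and $p(\lambda)=w(\lambda x)\pi(\lambda x,\lambda y)$. Let $c_{bt}$ be the upper bound on $\eta^b_t$ in \eqref{rep}. Since $x\ge0$, every $c_{bt}$ is nonnegative, and $c_{bt}\ge y_t-x$ for $t\in A$. Also $p(\lambda)=\sum_b\P(\eta^b_t\le\lambda c_{bt},\ t\ne b)$. The chain rule therefore gives
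\begin{equation}\label{chain}
w(x)\sum_{t\in A}(y_t-x)\frac{\partial\pi}{\partial y_t}(x,y)\le p'(1).
\end{equation}

Let $h_{bt}=c_{bt}/\sqrt{1-\rho_{bt}^2}$. Given $\eta^b_t=\lambda c_{bt}$, the other coordinates of $\eta^b$ have means proportional to $\lambda$ and a covariance free of $\lambda$. So they satisfy their constraints with probability $\gamma(\lambda S_{bt})$, for a closed convex set $S_{bt}$ that does not depend on $\lambda$. If there are no other coordinates, this factor is one. Put $\sigma_{bt}=e^{-h_{bt}^2/2}\gamma(S_{bt})\le1$. By \eqref{dil}, for $\lambda\ge1$,
\[
p'(\lambda)=\sum_{b,t}h_{bt}\,\phi(\lambda h_{bt})\,\gamma(\lambda S_{bt})\ge\frac1{\sqrt{2\pi}}\sum_{b,t}h_{bt}\,\sigma_{bt}^{\lambda^2},
\]
with equality at $\lambda=1$.

There are at most $N^2$ terms, and $h_{bt}\le\sqrt{2\log(1/\sigma_{bt})}$. So the terms with $\sigma_{bt}<N^{-2}$ contribute at most $\sqrt{2L/\pi}\le L$ to $p'(1)$. Let $\lambda_0=1+1/(6L)$. Keeping only the other terms, we get
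\[
p'(\lambda)\ge N^{-2(\lambda_0^2-1)}\big(p'(1)-L\big),\qquad1\le\lambda\le\lambda_0 .
\]
Integrate over this interval. By Lemma \ref{basic}, $p(\lambda_0)\le w(\lambda_0x)\le\lambda_0^{2L}w(x)$ and $w(x)\ge1$. Hence
\[
p'(1)\le L+6L\,e^{1+1/(18L)}w(x)\le19L\,w(x).
\]
By \eqref{chain}, $\sum_t(y_t-x)\partial\pi/\partial y_t\le19L$ whenever all $y_t\ge x$. Integration along the segment from $y$ to $y+\theta(y-x)$ gives the bound $19L\log(1+\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\emph{Step 1. Reduction to independent blocks.}
We shall prove the following statement. If a nonsingular array consists of independent blocks of rows, each with at most $N$ entries, where $N\ge d$, then
\begin{equation}\label{blocks}
\|C_\xi-C_d^*\|\ge c_0\log d/\log N
\end{equation}
for an absolute constant $c_0>0$.

This implies the theorem. Let $q=(dk)^{K_1}$ for an integer $K_1\ge2$. Cut time into consecutive stretches of length $k$, the last possibly shorter. Delete the stretches whose number lies in a given residue class modulo $q$. For some class, the expected number of columns whose maximum is deleted is at most $d/q<1$. By \eqref{couple}, this deletion changes the copula by at most $2d/q$. The remaining rows form independent blocks with at most $dkq$ entries each. So, for the original array,
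\[
\|C_\xi-C_d^*\|\ge\frac{c_0\log d}{(K_1+1)\log(dk)}-2(dk)^{1-K_1}.
\]
For a large absolute $K_1$, the second term is at most half the first.

We now prove \eqref{blocks}. Put
\[
L=\log N,\qquad\lambda=\log(D+1),\qquad s=\log(100(D-1)),\qquad h=c_1\log d/L,
\]
where $c_1\le1/10$ is a small absolute constant chosen in Step 3. Note that $s\ge\lambda\ge\frac12\log d$, $\lambda>1$ and $h\le1/10$. Let $I_1=(s,s+h]$ and $I_2=(s+2h,s+3h]$. Write $M_j=G_j(S_j)$, where $G_j$ is increasing and $S_j$ is standard Gumbel.

\emph{Step 2. The quantile functions.}
There is an absolute constant $K_0$ such that, for every column $j$,
\begin{align}
G_j'(u)&\le K_0\,G_j'(v),&&s\le u\le v\le3s,\label{q1}\\
G_j(u)G_j'(u)&\le K_0\sqrt{L/\log d},&&u\ge s.\label{q2}
\end{align}
Indeed, let $F,f,z$ refer to $M_j$. Then $G_j=z^{-1}\circ\zeta$, where $\zeta(u)=\Phi^{-1}(\exp(-e^{-u}))$. Mills' ratio gives $\zeta'(u)\asymp u^{-1/2}$ for $u\ge4$. By Lemma \ref{basic}, $z^{-1}$ is convex with slope at most one. This proves \eqref{q1}, and also \eqref{q2} when $x=G_j(u)\le2\sqrt L$.

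Suppose $x>2\sqrt L$, and let $F_r,f_r,z_r$ refer to the maximum of column $j$ in block $r$, evaluated at $x$. Then $1-F_r\le N\bar\Phi(x)\le1/2$, and Lemma \ref{basic} gives $z_r\ge x/2$. Hence
\[
f_r\ge\phi(z_r)\ge\frac x2(1-F_r)\ge-\frac x2F_r\log F_r .
\]
Since $F=\prod_rF_r$, we get $1/G_j'(u)=f(x)/(-F(x)\log F(x))\ge x/2$. This completes the proof of \eqref{q2}.

\emph{Step 3. A conditional probability that cannot jump.}
We claim that each of the $D-1$ groups contains a column $i$ and a set $\mathcal J$ of $\lfloor D/2\rfloor$ other columns such that, for all $u_1\in I_1$ and $u_2\in I_2$,
\begin{equation}\label{nojump}
\P\Big(\max_{j\in\mathcal J}S_j>s+\lambda+2h\,\Big|\,S_i=u_2\Big)\le\P\Big(\max_{j\in\mathcal J}S_j>s+\lambda+h\,\Big|\,S_i=u_1\Big)+0.05 .
\end{equation}
For each column put
\[
\bar x_j=G_j(s+3h),\quad t_j=\bar x_j-G_j(s),\quad y_j=G_j(s+\lambda+h),\quad y_j'=G_j(s+\lambda+2h).
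\]
By \eqref{q1}, $G_j'\ge t_j/(3K_0h)$ on $[s+3h,3s]$. Therefore
\begin{equation}\label{gaps}
y_j'-y_j\ge\frac{t_j}{3K_0},\qquad y_j'-\bar x_j\ge\frac{\lambda t_j}{6K_0h}.
\end{equation}
For $i\ne j$, write $i\to j$ if at least one of the following holds:
\[
\text{(a)}\ \ y_j+t_i\le y_j';\qquad\qquad\text{(b)}\ \ \bar x_i\le\bar x_j\ \text{ and }\ t_i\le3K_0t_j .
\]
Every pair is joined in at least one direction. To see this, suppose that $\bar x_i\le\bar x_j$ and (b) fails. Then $t_j<t_i/(3K_0)\le y_i'-y_i$, so $j\to i$ by (a). Counting the arrows within a group, we find a column $i$ and a set $\mathcal J$ of size $\lfloor D/2\rfloor$ with $i\to j$ for all $j\in\mathcal J$.

Put $x_1=G_i(u_1)$ and $x_2=G_i(u_2)$. Both exceed the median of $M_i$, and $0\le x_2-x_1\le t_i$. By \eqref{q2}, $(x_2^2-x_1^2)/2\le3K_0c_1$. Lemma \ref{basic} iii), with $B$ the whole of column $i$, gives
\begin{equation}\label{raise}
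\P(M_j\le y_j,\ j\in\mathcal J\mid M_i=x_1)\le\P(M_j\le y_j+t_i,\ j\in\mathcal J\mid M_i=x_2)+3K_0c_1 .
\end{equation}

It remains to bound the conditional probability, given $M_i=x_2$, that the event on the right occurs but $M_j>y_j'$ for some $j\in\mathcal J$. Such a column $j$ cannot satisfy (a), so it satisfies (b). For every column satisfying (b), \eqref{gaps} and $x_2\le\bar x_i$ give
\[
y_j'\ge x_2,\qquad y_j+t_i\le y_j'+\theta(y_j'-x_2),\qquad\text{where }\theta=18K_0^2h/\lambda .
\]
Condition also on the block $r$ in which $M_i$ is attained. Block $r$ then has its law given that the maximum of its column $i$ equals $x_2$, and $x_2$ exceeds the median of that maximum. Apply Lemma \ref{anti} to this block, with $A$ the entries in the columns of $\mathcal J$ that satisfy (b). It shows that the case of an entry above $y_j'$ within block $r$ contributes at most $19L\theta\le Kc_1$.

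The other blocks are conditioned only on their entries in column $i$ being at most $x_2$. This event has probability at least $1/2$. So the case of an entry above $y_j'$ outside block $r$ contributes at most
\[
2\sum_{j\in\mathcal J}\P(M_j>y_j')\le2De^{-s-\lambda}\le0.02 .
\]
Together with \eqref{raise}, these bounds prove \eqref{nojump} once $c_1$ is small enough.

\emph{Step 4. Comparison with the target.}
For group $l$, take $i$ and $\mathcal J$ from Step 3, and put $T_l=S_i$ and $V_l=\max_{j\in\mathcal J}S_j-\lambda$. Let $T=\max_lT_l$ and $V=\max_lV_l$. Write $\P^*$ for probabilities computed with the vector \eqref{target} in place of $(S_j)$, keeping the same index sets. The joint distribution functions of these two vectors differ by at most $\epsilon=\|C_\xi-C_d^*\|$.

Put $\nu_1=(D-1)\P(T_1\in I_1)$ and $\nu_2=(D-1)\P(T_1\in I_2)$. The groups are independent under $\P^*$, and $(D-1)e^{-s}=0.01$. The formula for the Gumbel density therefore gives
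\[
\nu_1\ge\nu_2\ge h/200,\qquad\P^*(T\in I_1)\ge0.99\,\nu_1,\qquad\P^*(T\in I_2)\ge0.99\,\nu_2 .
\]
By \eqref{target}, $V\le T$ under $\P^*$. Moreover, with $p=\lfloor D/2\rfloor/(2D)\ge1/6$,
\[
\P^*(T\le u,V\le v)=\exp\big\{-(D-1)\big((1-p)e^{-u}+pe^{-v}\big)\big\},\qquad v\le u\le v+\lambda .
\]
The derivative in $u$ is at most $1-p$ times the density of $T$. Hence $\P^*(T\in I_2,V>s+2h)\ge p\,\P^*(T\in I_2)$. This probability is a signed sum of four values of the joint distribution function, so
\begin{equation}\label{low}
\P(T\in I_2,\ V>s+2h)\ge0.165\,\nu_2-4\epsilon .
\end{equation}

We now bound the same probability from above. Since $V\le T$ under $\P^*$,
\[
\sum_l\P(T_l\in I_1,V_l>s+h)\le\nu_1-\P(T\in I_1,V\le s+h)\le0.01\,\nu_1+2\epsilon .
\]
Averaging \eqref{nojump} over $u_1$, $u_2$ and the groups, we obtain
\begin{equation}\label{same}
\sum_l\P(T_l\in I_2,V_l>s+2h)\le0.06\,\nu_2+2\epsilon .
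\end{equation}

Let $\mathcal E$ be the event that $T\in I_2$ and that $V_l>s+2h$ for a group other than the one attaining $T$. For any fixed set $\mathcal S$ of groups, independence under $\P^*$ gives
\[
\P\Big(\max_{l\in\mathcal S}T_l\in I_2,\ \max_{l\notin\mathcal S}V_l>s+2h\Big)\le\nu_2(D-1)De^{-s-\lambda}+4\epsilon\le0.01\,\nu_2+4\epsilon .
\]
Choose $\mathcal S$ uniformly at random. On $\mathcal E$, the displayed event occurs for at least a quarter of the choices. Thus $\P(\mathcal E)\le0.04\,\nu_2+16\epsilon$.

The probability in \eqref{low} is at most $\P(\mathcal E)$ plus the sum in \eqref{same}. It follows that $22\epsilon\ge0.065\,\nu_2\ge ch$, which proves \eqref{blocks}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
After adding white noise as above, we may assume that the spectral density matrix is positive definite everywhere. Let $k=k_n$ and $n\ge2k$. Extend the autocovariances at lags $|t|<k$ periodically modulo $n$, with zero at all other lags. The discrete Fourier transform reduces the resulting block circulant matrix to positive multiples of values of the spectral density. So it is the covariance of a nonsingular normal array $\xi^\circ$ whose law is invariant under cyclic shifts of the rows. The first $n-k$ rows of $\xi^\circ$ and of $\xi^{(n)}$ have the same law.

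In $\xi^\circ$, a column attains its maximum in the last $k$ rows with probability $k/n$. In $\xi^{(n)}$ this probability is at most $1/\lfloor n/(2k)\rfloor$, because these rows form one of $\lfloor n/(2k)\rfloor$ independent and identically distributed stretches. By \eqref{couple}, $\|C_{\xi^\circ}-C_{\xi^{(n)}}\|=O(k/n)$. Property \eqref{lc} is preserved under pointwise limits, so it suffices to prove it for $C_{\xi^\circ}$.

Let $M_1,M_2$ be the maxima of $\xi^\circ$. By cyclic invariance,
\begin{align*}
\P(M_1>x,M_2\le y)&=n\,\P(\xi^\circ_{11}>x;\ \xi^\circ_{i1}\le\xi^\circ_{11}\text{ and }\xi^\circ_{i2}\le y\text{ for all }i),\\
\P(M_2>y)&=n\,\P(\xi^\circ_{12}>y;\ \xi^\circ_{i2}\le\xi^\circ_{12}\text{ for all }i).
\end{align*}
Both events on the right are defined by linear inequalities in $(\xi^\circ,y)$. Marginals of log-concave functions are log-concave (Pr\'ekopa (1973)), so both probabilities are log-concave in $y$. From the second, the solution $y(t)$ of $\P(M_2>y)=e^{-t}$ is concave in $t$. The first is nondecreasing in $y$, so $\P(M_1>x,M_2\le y(t))$ is log-concave in $t$. This is \eqref{lc}.

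The copulas satisfying \eqref{lc} form a compact set. It does not contain $C_2^*$, because $v-C_2^*(u,v)$ is positive at $v=u^{1/3}$ and its derivative in $v$ jumps upward there. This proves i). For the same reason, now at $v=u$, the set does not contain the copula $\sqrt{uv\min(u,v)}$. As $\beta\to\infty$, the function \eqref{lm} with $m(s)=e^{\beta(s-1/2)}$ tends to $\frac12\max(a,b)+\frac12(a+b)$. So the corresponding copulas tend uniformly to $\sqrt{uv\min(u,v)}$, and ii) follows.
\end{proof}

\end{document}
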